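# On the Best Constant for the Expected ℓ∞-norm of High-dimensional Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K_n$ be the best constant in $\mathrm{E}[\|X_\tau\|_\infty]\le K_n\,\mathrm{E}[\sqrt\tau]$, where the $n$ coordinates of $X$ are arbitrarily dependent Brownian motions in a common filtration and $\tau$ is a stopping time. Harvey, Liaw and Portella proved $K_n\le\lambda(n-1)$, where $\lambda$ inverts a confluent hypergeometric function. We improve this to $K_n\le\lambda(n-1)-\eta/\sqrt{\ln n}$ for every $n\ge3$, with an absolute constant $\eta>0$, and we show that $K_2=\lambda(1)$. More generally, for the average of the $k$ largest absolute coordinates, the constant $\lambda(n/k-1)$ is optimal if and only if $n\le 2k$. We also treat general continuous martingales and prove a conjecture of the same authors on discrete-time martingales.

*Keywords:* Best constants, Couplings of Brownian motions, Occupation measures, Stochastic viability, Confluent hypergeometric function.
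*2020 MSC:* 60G40, 60G42, 60G44

## 1. Introduction

Call a continuous process $(X_t)_{t\ge0}$ in $\mathbb R^n$ a *coupling* if its coordinates $(X_{t,i})_{t\geq 0}$, for $i\in[n]:=\{1,\dots,n\}$, are standard Brownian motions with respect to a common filtration $(\mathcal F_t)_{t\geq 0}$. This paper concerns the constants

$$K_n:=\sup_{X,\tau}\frac{\mathrm E[\|X_\tau\|_\infty]}{\mathrm E[\sqrt\tau]},\tag{1}$$

where $X$ ranges over couplings and $\tau$ over stopping times with $0<\mathrm E[\sqrt\tau]<\infty$. Couplings model the rewards of $n$ experts in continuous-time online learning [7], where an adversary may change the correlations as the game unfolds.

The known bounds involve the function $M_0(x):=M(-\frac12,\frac12,x)$, where $M$ is Kummer's confluent hypergeometric function. For $\alpha\ge0$, let $\lambda(\alpha)$ be the positive solution of $-M_0(\lambda^2/2)=\alpha$. Davis [3] proved that $K_1=\lambda(0)$. The closest work to ours is that of Harvey, Liaw and Portella [8], who showed

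$$c_n\le K_n\le\lambda(n-1),\qquad\forall n\ge1,\tag{2}$$

where $c_n$ is the first positive zero of $x\mapsto M(-\frac1{2n},\frac12,\frac{x^2}2)$. The supremum over $X$ is implicit in [8]: the upper bound holds for each coupling, and the lower bound, suggested by Perkins, uses independent coordinates. Both sides of (2) are asymptotic to $\sqrt{2\ln n}$. The authors ask for the exact values of $K_n$, and whether $K_n=c_n$.

We improve the upper bound in (2) in every dimension in which it can be improved. Namely, there is an absolute constant $\eta>0$ such that

$$K_2=\lambda(1)\approx1.724\qquad\text{and}\qquad K_n\le\lambda(n-1)-\frac{\eta}{\sqrt{\ln n}},\quad\forall n\ge3.\tag{3}$$

Equivalently, $K_n\le\lambda(\kappa n-1)$ for all $n\geq 3$, with an absolute constant $\kappa<1$. The two sides of (2) differ by $O(\ln\ln n/\sqrt{\ln n})$, by [8, §4] and Lemma 2.1 below. So the gain in (3) has the right order up to a factor of $\ln\ln n$. We also show that $c_n<K_n$ for every $n\ge2$.

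The change between dimensions two and three is part of a general threshold. Write $x_1^*\ge\dots\ge x_n^*$ for the sorted absolute coordinates of $x$. Set $\|x\|_{(k)}:=\frac1k\sum_{i\le k}x_i^*$, and define $K_{n,k}$ by using this norm in (1). The method of [8] gives $K_{n,k}\le\lambda(n/k-1)$, in analogy with the quantile regret bounds of [7]. We prove that

$$K_{n,k}=\lambda(n/k-1)\quad\Longleftrightarrow\quad n\le2k.\tag{4}$$

Our argument uses compactness, so it gives no numerical value for $\eta$. The exact value of $K_n$ for $n\ge3$ remains open.

The potential in [8] is a local martingale under every coupling, so it cannot detect what correlations are able to achieve. We instead encode a coupling and a stopping time by an occupation measure, as in the linear programming approach to optimal stopping [2]. The support of an extremal measure obeys a version of the second-order necessary condition from stochastic viability theory [1]. Larsson and Ruf [10] study a related confinement problem, in which the trace of the covariance is normalized rather than its diagonal. Our main task is to show that no support satisfies this condition when $n>2k$. A separate argument gives the size of the gain in high dimensions.

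Section 2 contains the upper bounds. Section 3 treats discrete-time martingales with asymmetric increments. Section 4 constructs couplings that give the exact constants. Section 5 proves the facts we need about $M_0$, together with Conjecture 5.7 of [8].

## 2. Continuous-time Martingales

Throughout the paper, $1\le k\le n$ and

$$\psi(x):=1-M_0(x^2/2),\qquad N:=n/k,\qquad\Lambda:=\lambda(N-1),$$

so that $\psi(\Lambda)=N$. The next lemma is proved in Section 5.

**Lemma 2.1.** The function $\psi$ is even, $\psi(0)=\psi'(0)=0$, and $\psi''(x)=e^{x^2/2}$. In particular, it is strictly convex and $\psi(x)\ge x^2/2$. Moreover:

(i) $\psi-x\psi'+\psi''=1$.

(ii) As $x\to\infty$, we have $\psi(x)\sim e^{x^2/2}/x^2$ and $\psi'(x)\sim x\psi(x)$.

(iii) For $t>0$ and $x\in\mathbb R$,

$$\sqrt t=\sqrt{\tfrac2\pi}\int_0^\infty\frac{1-e^{-\theta^2t/2}}{\theta^2}\,d\theta,\qquad \sqrt t\,\psi\Big(\frac x{\sqrt t}\Big)=\sqrt{\tfrac2\pi}\int_0^\infty\frac{\cosh(\theta x)-1}{\theta^2}\,e^{-\theta^2t/2}\,d\theta.$$

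We first recover the bound of [8] in a form that shows where it loses. The proof uses the method of mixtures [12, 4]; see [5] for other potentials written as mixtures. We write $\nu(g)$ for $\int g\,d\nu$.

**Lemma 2.2.** Let $Y$ be a random vector in $\mathbb R^n$ and let $V\ge0$ be a random variable with $\mathrm E[\sqrt V]<\infty$. If $\mathrm E[e^{\theta Y_i-\theta^2V/2}]\le1$ for all $\theta\in\mathbb R$ and $i\in[n]$, then $\mathrm E[\|Y\|_{(k)}]\le\Lambda\,\mathrm E[\sqrt V]$.

*Proof.* By adding an arbitrarily small constant to $V$, we may assume $V>0$. Define a probability measure on $\mathbb R^n$ by $\nu(g):=\mathrm E[\sqrt V g(Y/\sqrt V)]/\mathrm E[\sqrt V]$. The hypothesis gives

$$\mathrm E[(\cosh(\theta Y_i)-1)e^{-\theta^2V/2}]\le\mathrm E[1-e^{-\theta^2V/2}].$$

Hence, by Lemma 2.1(iii) and Tonelli's theorem,

$$\nu(\psi(u_i))\le1,\qquad\forall i\in[n].\tag{5}$$

Put $\beta:=\nu(\|u\|_{(k)})$. Jensen's inequality and (5) yield

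$$k\,\psi(\beta)\le k\,\nu\big(\psi(\|u\|_{(k)})\big)\le\sum_{j\le k}\nu(\psi(u_j^*))\le n-\sum_{j>k}\nu(\psi(u_j^*)).\tag{6}$$

Thus $\psi(\beta)\le N$, that is, $\beta\le\Lambda$. □

Taking $Y=X_\tau$ and $V=\tau$ gives $K_{n,k}\le\Lambda$.

Call a pair $(X,\tau)$ *normalized* if $\tau$ and $1/\tau$ are bounded and $\mathrm E[\sqrt\tau]=1$. Normalized pairs suffice in the definition of $K_{n,k}$. To see this, replace $\tau$ by $(\tau\wedge T)\vee T^{-1}$, use Fatou's lemma and dominated convergence as $T\to\infty$, and apply Brownian scaling.

Let $\mathcal C$ be the compact set of positive semidefinite $n\times n$ matrices with unit diagonal. For any coupling, $d[X_i,X_j]_t=(\Sigma_t)_{ij}\,dt$ with $\Sigma_t\in\mathcal C$ progressively measurable. Given a normalized pair, put $U_t:=X_t/\sqrt t$. Define probability measures $\mu$ on $\mathbb R^n\times\mathcal C$ and $\nu$ on $\mathbb R^n$ by

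$$\mu(f):=\mathrm E\Big[\int_0^\tau f(U_t,\Sigma_t)\frac{dt}{2\sqrt t}\Big],\qquad\nu(g):=\mathrm E[\sqrt\tau\,g(U_\tau)].$$

This $\nu$ satisfies (5) and (6). The two measures are linked by the operator

$$\mathcal Lg(u,\Sigma):=\operatorname{tr}(\Sigma\nabla^2g(u))-u\cdot\nabla g(u).$$

**Lemma 2.3.** If $g\in C^2(\mathbb R^n)$ and $g,\nabla g,\nabla^2g$ grow at most exponentially, then

$$\nu(g)=\mu(g+\mathcal Lg).\tag{7}$$

Moreover, for each $\theta>0$ there is a constant $C_\theta$, depending only on $\theta$, such that

$$\mu(\cosh(\theta u_i))+\nu(\cosh(\theta u_i))\le C_\theta,\qquad\forall i\in[n].\tag{8}$$

*Proof.* Itô's formula gives

$$d\big(\sqrt t\,g(U_t)\big)=\nabla g(U_t)\cdot dX_t+(g+\mathcal Lg)(U_t,\Sigma_t)\frac{dt}{2\sqrt t}.$$

Integrate from a small $s>0$ to $\tau$. Each $U_{t,i}$ is a standard Gaussian and $\tau$ is bounded. So the stochastic integral has mean zero, and $\sqrt s\,\mathrm E[g(U_s)]\to0$ as $s\to0$. This proves (7). For $g=\cosh(\theta u_i)$ and a suitable $C_\theta$,

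$$g+\mathcal Lg=(1+\theta^2)\cosh(\theta u_i)-\theta u_i\sinh(\theta u_i)\le C_\theta-g,$$

and (8) follows. □

### 2.1. Strict Inequality in a Fixed Dimension

In this subsection we assume $k<n$ and $K_{n,k}=\Lambda$, and we deduce that $n\le2k$.

Choose normalized pairs with $\mathrm E[\|X_\tau\|_{(k)}]\to\Lambda$. By (8), a subsequence of the associated measures converges weakly, and integrals of continuous functions of exponential growth converge too. Denote the limits again by $\mu$ and $\nu$. They satisfy (7) and $\nu(\|u\|_{(k)})=\Lambda$. Inequality (5) also persists, since $\psi$ is continuous and nonnegative.

Every inequality in (6) is now an equality. By strict convexity, $\nu$ is supported on the finite set

$$\mathcal T:=\{u:\ u_1^*=\dots=u_k^*=\Lambda,\ \ u_{k+1}^*=0\}.$$

Let $\mathcal S\subseteq\mathbb R^n$ be the support of the first marginal of $\mu$. All these properties are preserved when we permute coordinates or change their signs.

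For $\Sigma\in\mathcal C$, write $\langle p,q\rangle_\Sigma:=p^{\mathsf T}\Sigma q$ and $|p|_\Sigma:=\langle p,p\rangle_\Sigma^{1/2}$. Each coordinate vector has seminorm $1$, so $|p|_\Sigma\le\|p\|_1$. We shall use the chain rule

$$\mathcal L(h\circ G)=h'(G)\,\mathcal LG+h''(G)\,|\nabla G|_\Sigma^2.$$

The next lemma is the viability condition mentioned in the introduction.

**Lemma 2.4.** Let $G$ be $C^2$ near a point $u^0\in\mathcal S\setminus\mathcal T$, and suppose that $G|_{\mathcal S}$ has a local maximum at $u^0$. Then some $\Sigma\in\mathcal C$ satisfies $|\nabla G(u^0)|_\Sigma=0$ and $\mathcal LG(u^0,\Sigma)\le0$.

*Proof.* By subtracting $\|u-u^0\|_2^4$, we may assume that the maximum is strict. Suppose the conclusion fails. By compactness of $\mathcal C$ and continuity, there are $R>0$ and a closed ball $B$ centered at $u^0$ such that

$$\mathcal LG+R|\nabla G|_\Sigma^2>0\quad\text{on }B\times\mathcal C.$$

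Shrink $B$ so that it misses $\mathcal T$ and $u^0$ is the only maximizer of $G$ on $\mathcal S\cap B$. Choose $r\in[G(u^0)-2/R,\,G(u^0))$ with $G<r$ on $\mathcal S\cap\partial B$. Then the compact set $A:=\{u\in\mathcal S\cap B:G(u)\ge r\}$ lies in the interior of $B$.

Let $g:=\zeta\cdot(G-r)_+^3$, where $\zeta$ is smooth, is supported in the interior of $B$, and equals $1$ near $A$. The function $g$ vanishes near each point of $\mathcal S\setminus A$. On $A\times\mathcal C$, with $h:=G-r\in[0,2/R]$, we have

$$g+\mathcal Lg=h^3+3h^2\mathcal LG+6h|\nabla G|_\Sigma^2\ge h^3.$$

Since $h(u^0)>0$, it follows that $\mu(g+\mathcal Lg)>0=\nu(g)$. This contradicts (7). □

**Lemma 2.5.** Every $u\in\mathcal S$ satisfies $u_1^*=u_k^*$ and $u_1^*+u_{k+1}^*\le\Lambda$.

*Proof.* We first show that $\mathcal S$ is compact. Let $\chi$ be smooth and even, equal to $1$ on $[0,\Lambda]$, strictly decreasing on $[\Lambda,\Lambda+1]$, and zero afterwards. Define $g$ by $g(0)=-1$, $g'(0)=0$ and $g''=\chi e^{x^2/2}$. Then $g=\psi-1$ on $[-\Lambda,\Lambda]$, so $\sum_ig(u_i)=0$ on $\mathcal T$.

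The even function $h:=g-xg'+g''$ has $h(0)=0$ and $h'=\chi'e^{x^2/2}$. Hence it vanishes on $[-\Lambda,\Lambda]$ and is negative elsewhere. By (7), $\mu(\sum_ih(u_i))=0$, so $\mathcal S\subseteq[-\Lambda,\Lambda]^n$.

Now let $F$ be either $u\mapsto u_k^*$ or $u\mapsto\Lambda-u_{k+1}^*$. In both cases $F$ is $1$-Lipschitz for the $\ell_\infty$-norm and equals $\Lambda$ on $\mathcal T$. Mollifying gives a smooth $F_\varepsilon$ with $|F_\varepsilon-F|\le\varepsilon$ and $\|\nabla F_\varepsilon\|_1\le1$. For $i\in[n]$ and either sign, set

$$G(u):=\pm(1+\varepsilon)u_i-F_\varepsilon(u).$$

Then $|\nabla G|_\Sigma\ge\varepsilon$ for all $\Sigma\in\mathcal C$. By Lemma 2.4, the maximum of $G$ over $\mathcal S$ is attained in $\mathcal T$, where $G\le\varepsilon(\Lambda+1)$. Letting $\varepsilon\to0$ gives $u_1^*\le F(u)$ on $\mathcal S$. □

So when the $k$ largest coordinates are at distance $y$ from $\Lambda$, the others have modulus at most $y$. The key step is that $\mathcal S$ cannot avoid the points where all of these constraints are tight together.

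**Lemma 2.6.** The set $\mathcal S$ contains a point all of whose coordinates have modulus $\Lambda/2$.

*Proof.* By symmetry, we may assume that $\nu$ charges $e:=(\Lambda,\dots,\Lambda,0,\dots,0)\in\mathcal T$. This point is an accumulation point of $\mathcal S$. Otherwise, take a smooth cutoff $\zeta$ that equals $1$ near $e$ and whose compact support meets $\mathcal S\cup\mathcal T$ only at $e$. Then $g:=\zeta\cdot(1-\|u-e\|_2^2/(2n))$ satisfies $g+\mathcal Lg=0$ on $\mathcal S\times\mathcal C$ and $\nu(g)>0$, contradicting (7).

Put $m:=n-k$ and $y:=\Lambda-u_1$. In this proof, $j$ ranges over $k+1,\dots,n$. Let

$$\mathcal S':=\{u\in\mathcal S:u_1,\dots,u_k>\Lambda/2\},$$

which is open in $\mathcal S$. By Lemma 2.5, on $\mathcal S'$ we have $u_1=\dots=u_k$ and $|u_j|\le y$.

Fix $\ell\in(0,\Lambda/2)$. The set $\mathcal S_\ell:=\{u\in\mathcal S':y\le\ell\}$ is compact. Since $e$ is an accumulation point of $\mathcal S$, there is $\bar u\in\mathcal S_\ell$ with $\delta:=y(\bar u)$ positive and as small as we wish. Define

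$$z_j:=y^2-u_j^2,\qquad s:=\delta^2+\sum_jz_j,\qquad w_j:=s+z_j.$$

On $\mathcal S_\ell$ we have $z_j\ge0$ and $\delta^2\le s\le w_j\le2s$. With $C:=6\Lambda m(m+1)^2$, let

$$G:=\frac{3m}2\ln y+Cy-\sum_j\ln w_j.$$

As $G\to-\infty$ when $y\to0$, it attains its maximum over $\mathcal S_\ell\cap\{y>0\}$ at some point $u$. We claim that $y(u)=\ell$.

Suppose not. Then $u\notin\mathcal T$ is a local maximum of $G|_{\mathcal S}$. Take $\Sigma$ from Lemma 2.4, evaluate everything at $(u,\Sigma)$, and drop the subscript $\Sigma$. We have $|\nabla y|=1$ and $\mathcal Ly=u_1>0$. Also $\mathcal Lz_j=2yu_1+2u_j^2\le2\Lambda y$, so $\mathcal Lw_j\le2\Lambda(m+1)y$. The chain rule gives

$$\mathcal LG\ge H-\frac{3m}{2y^2}-\frac{2\Lambda m(m+1)y}{s},\qquad\text{where }H:=\sum_j\frac{|\nabla w_j|^2}{w_j^2}.\tag{9}$$

We bound $H$ from below in two ways, using

$$\Big|\Big(\frac{3m}{2y}+C\Big)\nabla y-\sum_j\frac{\nabla w_j}{w_j}\Big|=|\nabla G|=0.\tag{10}$$

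First, (10) and the Cauchy–Schwarz inequality give $mH\ge(3m/(2y))^2$. That is,

$$\frac23H\ge\frac{3m}{2y^2}.\tag{11}$$

Second, expanding the identity $|\nabla z_j-2y\nabla y|^2=4u_j^2$ gives

$$y\langle\nabla z_j,\nabla y\rangle=z_j+\tfrac14|\nabla z_j|^2.$$

Put $D:=\sum_j|\nabla z_j|^2$. Pairing the vector in (10) with $y\nabla y$, we obtain

$$\frac{3m}2+Cy=\sum_j\frac{w_j-\delta^2+\frac14(|\nabla z_j|^2+D)}{w_j}\le m+\frac{(m+1)D}{4s}.$$

Since $\sum_j|\nabla w_j|^2=(m+2)|\nabla s|^2+D\ge D$, it follows that

$$\frac13H\ge\frac{D}{12s^2}>\frac{Cy}{3(m+1)s}=\frac{2\Lambda m(m+1)y}{s}.\tag{12}$$

Together, (9), (11) and (12) give $\mathcal LG>0$, contrary to the choice of $\Sigma$. This proves the claim.

At $\bar u$ we have $w_j\le(m+2)\delta^2$. Therefore

$$\frac m2\ln\frac1\delta-m\ln(m+2)\le G(\bar u)\le G(u)\le\frac{3m}2\ln\ell+C\ell-m\ln s(u).$$

Thus $s(u)\to0$ as $\delta\to0$. By compactness, $\mathcal S$ contains a point with $u_1=\dots=u_k=\Lambda-\ell$ and $|u_j|=\ell$ for all $j$. Now let $\ell\uparrow\Lambda/2$. □

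**Theorem 2.7.** If $n>2k$, then $K_{n,k}<\lambda(n/k-1)$.

*Proof.* Suppose that $K_{n,k}=\Lambda$. By Lemma 2.6 and a change of signs, we may assume that $u^0:=(\Lambda/2,\dots,\Lambda/2)$ lies in $\mathcal S$.

For $u\in\mathcal S$ near $u^0$, let $v_1\ge\dots\ge v_n$ be the sorted coordinates of $u-u^0$. Lemma 2.5 gives $v_1+v_{k+1}\le0$. Hence $v_i+v_{k+i}\le0$ for $i\le k$, and $v_j\le0$ for $j>k$. Also $v_1\le-v_n$. Since $n>2k$, we conclude that

$$\sum_iv_i\le v_n=-\|u-u^0\|_\infty.$$

So $G(u):=\sum_iu_i+\Lambda\|u-u^0\|_2^2$ has a local maximum over $\mathcal S$ at $u^0\notin\mathcal T$. But $\mathcal LG(u^0,\Sigma)=2n\Lambda-n\Lambda/2>0$ for every $\Sigma\in\mathcal C$, contradicting Lemma 2.4. □

### 2.2. The Gain in High Dimensions

We now bound $\Lambda-K_{n,k}$ from below when $N$ is large. Suppose that there is a sequence of parameters $(n,k)$ and normalized pairs $(X,\tau)$ such that

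$$N\to\infty\qquad\text{and}\qquad\Lambda\,(\Lambda-\beta)\to0,\qquad\text{where }\beta:=\mathrm E[\|X_\tau\|_{(k)}].\tag{13}$$

All limits in this subsection are along that sequence, and $\mu,\nu$ are the measures of its current pair.

To reach a contradiction, we look back from $\tau$ to the time $\tau\theta^2/\Lambda^2$. A coordinate of $U$ that ends near $\Lambda$ should then have modulus about $\theta$. We show that most coordinates have nearly equal moduli, so most of them should be large when $\theta$ is large. We also show that, after averaging, the law of $U$ at this time hardly depends on $\theta$.

**Lemma 2.8.** Under (13), we have $\nu(\|u\|_{(k)}<\Lambda-1/\Lambda)\to0$ and $\varepsilon:=\frac1n\sum_i\mathrm E[|X_{\tau,i}|]\to0$.

*Proof.* By Lemma 2.1(ii), $\psi'(\Lambda)\sim\Lambda N$ and $\psi(\Lambda-1/\Lambda)\sim N/e$. The function

$$\Delta(x):=\psi(x)-N-\psi'(\Lambda)(x-\Lambda)$$

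is nonnegative, decreases on $[0,\Lambda]$, and satisfies $\Delta(\Lambda-1/\Lambda)\sim N/e$. By (6), $\nu(\Delta(\|u\|_{(k)}))\le\psi'(\Lambda)(\Lambda-\beta)=o(N)$. Markov's inequality gives the first claim.

Since $\Delta(\beta)\ge0$, we have $\psi(\beta)\geq N-o(N)$. So (6) gives $\frac1n\sum_{j>k}\nu(\psi(u_j^*))\to0$. By Cauchy–Schwarz and $\psi(x)\ge x^2/2$,

$$\varepsilon\le\frac\Lambda N+\Big(\frac2n\sum_{j>k}\nu(\psi(u_j^*))\Big)^{1/2}\to0.\qquad\square$$

Let $L_{t,i}$ be the local time of the $i$-th coordinate at zero. By Tanaka's formula [11, Chapter VI], $|X_{t,i}|-L_{t,i}$ is a Brownian motion, so $\mathrm E[L_{\tau,i}]=\mathrm E[|X_{\tau,i}|]$. For $\alpha>0$ set

$$Z_{t,i}(\alpha):=\frac{1-e^{-\alpha|X_{t,i}|-\alpha^2t/2}}{\alpha}.$$

By Itô's formula, $Z_{t,i}(\alpha)-\int_0^te^{-\alpha^2v/2}\,dL_{v,i}$ is a martingale. Therefore, on $\{t<\tau\}$,

$$Z_{t,i}(\alpha)=\mathrm E\Big[\frac{1-e^{-\alpha^2\tau/2}}\alpha+R_i(\alpha)-\int_t^\tau e^{-\alpha^2v/2}\,dL_{v,i}\;\Big|\;\mathcal F_t\Big],\tag{14}$$

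where $R_i(\alpha):=e^{-\alpha^2\tau/2}(1-e^{-\alpha|X_{\tau,i}|})/\alpha$. Note that $R_i$ is nonincreasing in $\alpha$ and that $0\le R_i(\alpha)\le e^{-\alpha^2\tau/2}|X_{\tau,i}|$.

**Lemma 2.9.** Under (13), for each fixed $r>0$,

$$\frac1{n^2}\sum_{i,j}\mu\big(|u_j|\le r,\ |u_i|>r+1\big)\to0.$$

*Proof.* Take $\alpha=t^{-1/2}$ in (14), so that the left-hand side is $\sqrt t\,(1-e^{-1/2}e^{-|U_{t,i}|})$. Subtract the identities for $i$ and $j$. The first term on the right cancels. Take absolute values and expectations on $\{t<\tau\}$, and integrate against $dt/(2t)$. Since $\int_0^ve^{-v/(2t)}\frac{dt}{2t}\le e^{-1/2}$ for every $v>0$, we get

$$\mu\big(\big|e^{-|u_i|}-e^{-|u_j|}\big|\big)\le2\,\mathrm E[|X_{\tau,i}|]+2\,\mathrm E[|X_{\tau,j}|].$$

So the quantity in the statement is at most $4\varepsilon/(e^{-r}-e^{-r-1})$. □

Let $f:\mathbb R^n\to[0,1]$ be measurable; it may vary along the sequence. Define

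$$b_f(\theta):=\mathrm E\big[\sqrt\tau\,f(U_{\tau\theta^2/\Lambda^2})\big]\in[0,1]\qquad\text{for }0<\theta<\Lambda,$$

and set $b_f(\theta):=0$ for $\theta\ge\Lambda$. Let $\omega(\theta):=\sqrt{2/\pi}\,(1-e^{-1/(2\theta^2)})$. Then $\omega\le1$, and by Lemma 2.1(iii) it is a probability density on $(0,\infty)$.

**Lemma 2.10.** Under (13), for each fixed $a>1$,

$$\int_0^\infty b_f(\theta)\,\omega(\theta)\,d\theta\le\int_0^\infty b_f(a\theta)\,\omega(\theta)\,d\theta+o(1).$$

*Proof.* For $t>0$ put $\alpha:=1/(\Lambda\sqrt t)$ and $f_t:=f(U_t)\mathbf 1\{t<\tau\}$. The inequalities $x-x^2/2\le1-e^{-x}\le x$, valid for $x\geq 0$, give

$$Z_{t,i}(\alpha)-Z_{t,i}(a\alpha)\le\frac\alpha2(t+aX_{t,i}^2)=\frac{\sqrt t}{2\Lambda}(1+aU_{t,i}^2).$$

Apply (14) at $\alpha$ and at $a\alpha$, and use $R_i(\alpha)\ge R_i(a\alpha)$. This yields

$$\begin{aligned}\mathrm E\Big[f_t\Big(\frac{1-e^{-\alpha^2\tau/2}}\alpha-\frac{1-e^{-a^2\alpha^2\tau/2}}{a\alpha}\Big)\Big]\le{}&\frac{\sqrt t}{2\Lambda}\,\mathrm E\big[\mathbf 1\{t<\tau\}(1+aU_{t,i}^2)\big]\\&+\mathrm E\Big[\int_0^\tau\big(e^{-\alpha^2v/2}-e^{-a^2\alpha^2v/2}\big)\,dL_{v,i}\Big].\end{aligned}$$

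Average over $i$ and integrate against $dt/(2t)=|d\alpha|/\alpha$. The first term on the right contributes $O(a/\Lambda)$, by (8). The second contributes $\varepsilon\ln a$, by Frullani's integral. Both tend to zero.

On the left, the substitution $t=\tau(a\theta)^2/\Lambda^2$ gives

$$\mathrm E\Big[\int_0^\infty f_t\,\frac{1-e^{-a^2\alpha^2\tau/2}}{a\alpha}\,\frac{dt}{2t}\Big]=\sqrt{\frac\pi2}\int_0^\infty b_f(a\theta)\,\omega(\theta)\,d\theta.$$

The same identity holds with $1$ in place of $a$, and the lemma follows. □

The last ingredient uses the function $W(\rho,u):=\frac1n\sum_ie^{-\rho^2/2}\cosh(\rho u_i)$.

**Lemma 2.11.** Under (13), for fixed $0<p<q$,

$$\int_p^q\theta\,b_f(\theta)\,d\theta\le25\int_p^{2q}\mu\big(f\,W(\rho,\cdot)\big)\,d\rho+o(1).$$

*Proof.* For each $\alpha>0$, the process $s\mapsto W(\alpha\sqrt s,U_s)$ is a martingale. By optional stopping with $\alpha=\rho/\sqrt t$,

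$$\int_p^{2q}\mu\big(fW(\rho,\cdot)\big)\,d\rho=\mathrm E\Big[\int_0^\tau\!\!\int_p^{2q}f(U_t)\,W\big(\rho\sqrt{\tau/t},U_\tau\big)\,d\rho\,\frac{dt}{2\sqrt t}\Big].$$

Substitute $t=\tau\theta^2/\Lambda^2$ and $\rho=\theta x/\Lambda$. Once $\Lambda>\max\{1,q\}$, the right-hand side is at least

$$\mathrm E\Big[\frac{\sqrt\tau}{\Lambda^2}\int_p^q\theta\,f(U_{\tau\theta^2/\Lambda^2})\,d\theta\int_\Lambda^{\Lambda+1}W(x,U_\tau)\,dx\Big].$$

If $\|u\|_{(k)}\ge\Lambda-1/\Lambda$ and $x\in[\Lambda,\Lambda+1]$, then Jensen's inequality gives

$$W(x,u)\ge\frac{e^{x\|u\|_{(k)}-x^2/2}}{2N}\ge\frac{e^{\Lambda^2/2}}{2e^{5/2}N}.$$

This is eventually at least $\Lambda^2/25$, because $e^{\Lambda^2/2}\sim N\Lambda^2$ and $2e^{5/2}<25$. The remaining $u$ have $\nu$-measure $o(1)$, by Lemma 2.8. □

**Theorem 2.12.** There are absolute constants $\eta_0,N_0>0$ such that $K_{n,k}\le\Lambda-\eta_0/\Lambda$ whenever $n/k\ge N_0$.

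*Proof.* Otherwise there is a sequence satisfying (13). Fix $0<p<q$ with $\int_p^q\omega\ge0.9$. Let

$$f(u):=\frac1n\,\#\{j:|u_j|\le r\},$$

where $r$ is chosen next. For $0<\rho\le2q$, Cauchy–Schwarz and (8) give

$$\mu\big((1-f)W(\rho,\cdot)\big)\le\sqrt{C_{4q}C_1/\cosh r}.$$

Apply Lemma 2.11 to $1-f$. For a large enough fixed $r$, we obtain $\int_p^q(1-b_f)\le0.1+o(1)$. Hence

$$\int_0^\infty b_f(\theta)\,\omega(\theta)\,d\theta\ge0.8-o(1).\tag{15}$$

Now fix $a>\max\{1,1/p\}$. Split the terms of $W$ according to whether $|u_i|\le r+1$. Cauchy–Schwarz, (8) and Lemma 2.9 give, uniformly for $0<\rho\le2aq$,

$$\mu\big(fW(\rho,\cdot)\big)\le e^{\rho(r+1)-\rho^2/2}+o(1).$$

So Lemma 2.11 on the interval $[ap,aq]$ yields

$$\int_p^qb_f(a\theta)\,d\theta\le\int_{ap}^{aq}\theta\,b_f(\theta)\,d\theta\le25\int_{ap}^\infty e^{\rho(r+1)-\rho^2/2}\,d\rho+o(1).$$

For a large enough fixed $a$, this is at most $0.1+o(1)$. Then $\int_0^\infty b_f(a\theta)\,\omega(\theta)\,d\theta\le0.2+o(1)$. Together with (15), this contradicts Lemma 2.10. □

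Combining the two subsections gives the inequality in (3).

**Corollary 2.13.** There are absolute constants $\eta>0$ and $\kappa\in[1/3,1)$ such that, for all $n\ge3$,

$$K_n\le\lambda(n-1)-\frac{\eta}{\sqrt{\ln n}}\qquad\text{and}\qquad K_n\le\lambda(\kappa n-1).$$

*Proof.* Take $k=1$. By Lemma 2.1(ii), $\Lambda\sim\sqrt{2\ln n}$ and $\psi(\Lambda-\eta_0/\Lambda)/n\to e^{-\eta_0}$. So Theorem 2.12 gives both bounds for large $n$. Theorem 2.7 covers the finitely many remaining $n\ge3$, after adjusting the constants. □

### 2.3. General Quadratic Variations

When $d[X_i]_t=f_i(t)^2\,dt$, Corollary 2.7 of [8] bounds $\mathrm E[\|X_\tau\|_\infty]$ by $\lambda(n-1)\,\mathrm E[\sqrt{\sigma_\tau}]$, where $\sigma_t=\int_0^t\max_if_i(s)^2\,ds$. We can improve either the clock or the constant.

**Corollary 2.14.** Let $X$ be a continuous local martingale in $\mathbb R^n$ with $X_0=0$, and let $\tau$ be a finite stopping time. Let $\sigma$ be a continuous adapted process with $\sigma_0=0$ such that each $\sigma-[X_i]$ is nondecreasing. Then

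$$\mathrm E[\|X_\tau\|_{(k)}]\le\Lambda\,\mathrm E\big[\max_i[X_i]_\tau^{1/2}\big]\qquad\text{and}\qquad\mathrm E[\|X_\tau\|_{(k)}]\le K_{n,k}\,\mathrm E[\sqrt{\sigma_\tau}].$$

*Proof.* Each process $\exp(\theta X_{t,i}-\theta^2[X_i]_t/2)$ is a nonnegative supermartingale. So the first bound is Lemma 2.2 with $V=\max_i[X_i]_\tau$.

For the second, we may assume that $\mathrm E[\sqrt{\sigma_\tau}]<\infty$ and, by Fatou's lemma, that $\tau$ is bounded. Let $A_t:=\sigma_t+\delta t$ with $\delta>0$, and set $Y_s:=X_{A^{-1}(s)}$. In the time-changed filtration, $A_\tau$ is a stopping time and $d[Y_i]_s=h_i(s)^2\,ds$ with $0\le h_i\le1$.

Take a Brownian motion $B$ independent of everything so far, and add $\int_0^s(1-h_i^2)^{1/2}\,dB$ to the $i$-th coordinate of $Y$. By Lévy's characterization, the result is a coupling. Given the original $\sigma$-field, the added vector at time $A_\tau$ is centered. Jensen's inequality now gives $\mathrm E[\|X_\tau\|_{(k)}]\le K_{n,k}\,\mathrm E[\sqrt{A_\tau}]$. Let $\delta\to0$. □

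## 3. Discrete-time Martingales

The discrete-time bound in [8] requires increments in $[-1,1]$, and its authors conjecture that any interval of length $2$ suffices. Lemma 2.2 confirms this. We do not claim the improvement of Corollary 2.13 in discrete time.

**Theorem 3.1.** Let $(S_t)_{t\in\mathbb Z_{\geq 0}}$ be a martingale in $\mathbb R^n$ with $S_0=0$. Suppose that each $S_{t,i}-S_{t-1,i}$ lies in an $\mathcal F_{t-1}$-measurable interval of length $2$. Then, for every finite stopping time $\tau$,

$$\mathrm E[\|S_\tau\|_{(k)}]\le\lambda(n/k-1)\,\mathrm E[\sqrt\tau].$$

*Proof.* Hoeffding's lemma [9] states that a centered random variable $\xi$ with values in an interval of length $2$ satisfies $\mathrm E[e^{\theta\xi}]\le e^{\theta^2/2}$ for all real $\theta$. Applied conditionally, it shows that $\exp(\theta S_{t,i}-\theta^2t/2)$ is a nonnegative supermartingale. Now use Lemma 2.2 with $V=\tau$. □

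Corollary 4.3 shows that this constant is optimal when $n\le2k$.

## 4. Lower Bounds and Exact Constants

Lemma 2.5 suggests what an optimal coupling must do. It must control $x_1^*+x_{k+1}^*$, so that the small coordinates are near zero when the large ones reach the boundary. We achieve this by moving the two groups in opposite directions. Rules based on ranks also appear as adversaries in the experts problem [6]. Stopping at a square-root boundary follows [13, 3, 8].

**Lemma 4.1.** Suppose $n\le2k$, and put $x_{n+1}^*:=0$. There is a coupling $X$ such that

$$X_{t,1}^*+X_{t,k+1}^*\le\sup_{s\le t}\|X_s\|_{(k)}+9,\qquad\forall t\ge0.$$

*Proof.* Let $B$ be a standard Brownian motion. Set $T_0:=0$ and $T_{j+1}:=\inf\{t>T_j:|B_t-B_{T_j}|=1\}$. At time $T_j$, call the $k$ coordinates of largest modulus the *leaders*, breaking ties by index. Starting from $X_0=0$, define

$$X_{t,i}:=X_{T_j,i}\pm\operatorname{sign}(X_{T_j,i})\,(B_t-B_{T_j}),\qquad t\in[T_j,T_{j+1}].$$

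Here the plus sign is used exactly for the leaders, and $\operatorname{sign}(0):=1$. Each coordinate is the integral of a predictable sign against $B$, so $X$ is a coupling. At time $T_j$, all coordinates are integers with the parity of $j$. If $k=n$, all coordinates agree and the claim is immediate, so assume $k<n$.

We first show by induction that $x=X_{T_j}$ satisfies

$$x_1^*-x_k^*\le2\qquad\text{and}\qquad x_{k+1}^*-x_n^*\le2.\tag{16}$$

One step adds some $\xi\in\{\pm1\}$ to the moduli of the leaders, subtracts $\xi$ from the other moduli, and then takes absolute values. Consider the numbers before absolute values are taken.

If $\xi=1$ or $x_k^*\ge x_{k+1}^*+2$, the leaders stay on top and both spreads are unchanged. Otherwise $\xi=-1$ and, by parity, $x_k^*=x_{k+1}^*$. In that case all the new numbers lie in $\{x_k^*-1,x_k^*+1\}$. In both cases the numbers share a parity and are at least $-1$, so the absolute value is nondecreasing and $1$-Lipschitz on them. This proves (16).

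Next, let $z(x)$ be the average of the $k$ largest moduli plus the average of the others. For a set $A$ of $k$ indices,

$$\frac1k\sum_{i\in A}|x_i|+\frac1{n-k}\sum_{i\notin A}|x_i|=\frac{\|x\|_1}{n-k}-\Big(\frac1{n-k}-\frac1k\Big)\sum_{i\in A}|x_i|.$$

Since $n-k\le k$, the minimum of this expression over $A$ is $z(x)$.

If no coordinate of $X_{T_j}$ is zero, the expression for the current set of leaders is unchanged by the step. Hence $z(X_{T_{j+1}})\le z(X_{T_j})$. If some coordinate is zero, it has modulus $1$ after the step, and (16) gives $z(X_{T_{j+1}})\le\|X_{T_{j+1}}\|_{(k)}+3$. Therefore

$$z(X_{T_j})\le\max_{l\le j}\|X_{T_l}\|_{(k)}+3.$$

By (16), $x_1^*+x_{k+1}^*\le z(x)+4$ at time $T_j$. Finally, each coordinate stays within $1$ of its value at $T_j$ throughout $[T_j,T_{j+1}]$. □

The next theorem completes the proofs of (3) and (4).

**Theorem 4.2.** If $n\le2k$, then $K_{n,k}=\lambda(n/k-1)$. In particular, $K_2=\lambda(1)$.

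*Proof.* Fix $0<c<c'<\Lambda$ and $t_0>0$ with $c+9/\sqrt{t_0}\le c'$. Take $X$ from Lemma 4.1, and define

$$Y_t:=\frac{X_t}{\sqrt{t+t_0}},\qquad\tau:=\inf\{t\geq 0:\|Y_t\|_{(k)}\ge c\}.$$

For $t\le\tau$ we have $Y_{t,1}^*+Y_{t,k+1}^*\le c'$. Since $\psi$ is convex and $\psi(0)=0$, it is superadditive on $[0,\infty)$. As $n-k\le k$, it follows that

$$\sum_i\psi(Y_{t,i})\le k\big(\psi(Y_{t,1}^*)+\psi(Y_{t,k+1}^*)\big)\le k\,\psi(c')<n,\qquad\forall t\le\tau.$$

By Lemma 2.1(i) and Itô's formula, $\sqrt{t+t_0}\,\big(n-\sum_i\psi(Y_{t,i})\big)$ is a local martingale. Stopped at $\tau$ it is positive, and hence a supermartingale. Thus

$$\big(n-k\psi(c')\big)\,\mathrm E\big[\sqrt{(\tau\wedge T)+t_0}\big]\le n\sqrt{t_0},\qquad\forall T>0.$$

So $\mathrm E[\sqrt\tau]<\infty$. Since $\|X_\tau\|_{(k)}=c\sqrt{\tau+t_0}$, we get $K_{n,k}\ge c$. Let $c\uparrow\Lambda$. The reverse inequality is Lemma 2.2. □

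**Corollary 4.3.** If $n\le2k$, the constant in Theorem 3.1 is optimal, even for martingales with increments in $\{-1,1\}^n$.

*Proof.* Keep the notation of the last two proofs. In the filtration $(\mathcal F_{T_j})_{j\geq 0}$, the process $S_j:=X_{T_j}$ is a martingale with increments in $\{-1,1\}^n$, and $J:=\min\{j:T_j\ge\tau\}$ is a stopping time.

For $\delta>0$ let $R:=\sup_j(j-(1+\delta)T_j)$. Since $\mathrm E[T_1]=1$, this is the maximum of a random walk with negative drift and increments bounded above. So $R$ is integrable, and it does not depend on $t_0$. From $T_{J-1}<\tau\le T_J$ we get

$$\mathrm E[\|S_J\|_{(k)}]\ge c\,\mathrm E[\sqrt{\tau+t_0}]-2,\qquad\mathrm E[\sqrt J]\le\sqrt{1+\delta}\;\mathrm E[\sqrt{\tau+t_0}]+\mathrm E[\sqrt{1+R}].$$

Let $t_0\to\infty$, then $\delta\to0$ and $c\uparrow\Lambda$. □

Coupling just two of the coordinates in this way already improves the lower bound in (2).

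**Theorem 4.4.** For every $n\ge2$, we have $c_n<K_n$.

*Proof.* Let $m_\gamma(x):=M(-\gamma,\frac12,\frac{x^2}2)$. By Lemma 5.1 below, $1+m_{1/n}(c_n)>0$, and $m_{\gamma'}(c_n)>0$ whenever $0<\gamma'<\frac1{2n}$. Choose such a $\gamma'$ so close to $\frac1{2n}$ that $\gamma:=\frac12-(n-2)\gamma'$ satisfies $1+m_\gamma(c_n)>0$. Then choose $c'>c>c_n$ with $1+m_\gamma(c')>0$ and $m_{\gamma'}(c')>0$.

Let the first two coordinates of $X$ be the coupling of Lemma 4.1 for the parameters $(2,1)$. Let the others be Brownian motions independent of this pair and of each other. Define $t_0$, $Y$ and $\tau$ as in the proof of Theorem 4.2, with $k=1$. The process

$$\sqrt{t+t_0}\,\big(m_\gamma(Y_{t,1})+m_\gamma(Y_{t,2})\big)\prod_{i\ge3}m_{\gamma'}(Y_{t,i})$$

is a product of pairwise orthogonal local martingales, by Lemma 5.1(i). So it is a local martingale.

For $t\le\tau$ we have $|Y_{t,1}|+|Y_{t,2}|\le c'$. Since $1-m_\gamma$ is superadditive on $[0,\infty)$, the process is then at least $(1+m_\gamma(c'))\,m_{\gamma'}(c')^{n-2}\sqrt{t+t_0}$. As before, this gives $\mathrm E[\sqrt\tau]<\infty$, and so $K_n\ge c>c_n$. □

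## 5. Facts about Confluent Hypergeometric Functions

For $0<\gamma<1$, the series for Kummer's function and its differential equation read

$$m_\gamma(x)=1-\gamma\sum_{j\ge1}\frac{(1-\gamma)_{j-1}}{(1/2)_j\,j!}\Big(\frac{x^2}2\Big)^j,\qquad m_\gamma''-xm_\gamma'+2\gamma m_\gamma=0,\tag{17}$$

where $(a)_j:=a(a+1)\cdots(a+j-1)$.

**Lemma 5.1.** Let $0<\gamma<1$.

(i) If $B$ is a Brownian motion and $t_0>0$, then $(t+t_0)^\gamma m_\gamma(B_t/\sqrt{t+t_0})$ is a local martingale.

(ii) The function $1-m_\gamma$ is even and convex, and it vanishes at $0$.

(iii) If $\gamma<1/2$ and $x\ne0$, then $1+m_{2\gamma}(x)>2m_\gamma(x)$.

(iv) If $0<\gamma'<\gamma$ and $c$ is the first positive zero of $m_\gamma$, then $m_{\gamma'}>0$ on $[0,c]$.

*Proof.* Part (i) follows from Itô's formula and the equation in (17). Parts (ii) and (iii) follow from the series, since $(1-2\gamma)_{j-1}<(1-\gamma)_{j-1}$ for $j\ge2$ and $\gamma<1/2$.

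For (iv), suppose that $m_{\gamma'}$ has its first positive zero at $x_0\le c$. Integrating the derivative of $e^{-x^2/2}(m_{\gamma'}'m_\gamma-m_\gamma'm_{\gamma'})$ gives

$$e^{-x_0^2/2}\,m_{\gamma'}'(x_0)\,m_\gamma(x_0)=2(\gamma-\gamma')\int_0^{x_0}e^{-x^2/2}\,m_\gamma m_{\gamma'}\,dx.$$

The left-hand side is nonpositive and the right-hand side is positive, a contradiction. □

*Proof of Lemma 2.1.* We have $\psi=1-m_{1/2}$. So (17) shows that $\psi$ is even, that $\psi(0)=\psi'(0)=0$, and that (i) holds. Differentiating (i) gives $\psi'''=x\psi''$. Since $\psi''(0)=1$, we get $\psi''=e^{x^2/2}$. L'Hôpital's rule then gives $\psi'\sim e^{x^2/2}/x$ and $\psi\sim e^{x^2/2}/x^2$, which is (ii).

The first identity in (iii) follows by integration by parts. In the second, both sides vanish at $x=0$ together with their first derivatives in $x$. Their second derivatives agree because

$$\sqrt{\tfrac2\pi}\int_0^\infty\cosh(\theta x)\,e^{-\theta^2t/2}\,d\theta=\frac{e^{x^2/(2t)}}{\sqrt t}.\qquad\square$$

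The same representation proves Conjecture 5.7 of [8], the pointwise inequality proposed there as a route to Theorem 3.1.

**Proposition 5.2.** Let $q\in[0,2]$, $z\in[0,1)$ and $w\in\mathbb R$. Then

$$\Big(1-\frac q2\Big)M_0\Big(\frac{(w+zq)^2}2\Big)+\frac q2\,M_0\Big(\frac{(w+z(q-2))^2}2\Big)\ge\sqrt{1-z^2}\;M_0\Big(\frac{w^2}{2(1-z^2)}\Big).$$

*Proof.* Subtracting the two identities in Lemma 2.1(iii) gives

$$\sqrt t\,M_0\Big(\frac{x^2}{2t}\Big)=\sqrt{\tfrac2\pi}\int_0^\infty\frac{1-\cosh(\theta x)\,e^{-\theta^2t/2}}{\theta^2}\,d\theta.\tag{18}$$

Let $\xi$ equal $q$ with probability $1-q/2$, and $q-2$ otherwise. It is centered and lies in an interval of length $2$. By Hoeffding's lemma,

$$\mathrm E[\cosh(\theta(w+z\xi))]\,e^{-\theta^2/2}\le\cosh(\theta w)\,e^{-\theta^2(1-z^2)/2}.$$

Now apply (18) at $(t,x)=(1,w+z\xi)$ and at $(t,x)=(1-z^2,w)$. □
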